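# A two-thirds law for the width of conformal prediction after model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** If one hold-out set of size $n$ is used both to choose the model with the narrowest conformal interval and to calibrate it, how wide must the prediction set be? Liang, Zhu and Barber proposed two valid procedures for this task and bounded how much they enlarge the uncorrected interval. In their example of $s$-sparse linear models with $d$ Gaussian features, that bound vanishes only if $n\gg D^2$, where $D\asymp s\log(ed/s)$. We determine the exact order, with no logarithmic loss, for all $n\gtrsim D$. Suppose the score is the absolute residual, the noise density is comparable to a Gaussian one, and some candidate is within $O((D/n)^{1/3})$ of the truth. Then both procedures enlarge the uncorrected interval by $O((D/n)^{2/3})$ in expectation, and exceed the oracle width by at most the same order. For isotropic features we prove two matching lower bounds. First, no valid method has a smaller order of worst-case excess width over our noise class. Second, if the candidates form a fine grid and the truth is $s/2$-sparse, both procedures incur this rate under every noise distribution in the class. This includes Gaussian noise, for which data splitting with squared-error selection attains $D/n$.

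## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns any pretrained model into a prediction set with finite-sample coverage. Given several models, it is natural to keep the one whose set is smallest. This choice biases the calibration step, and the selected set undercovers. Yang and Kuchibhotla (2025) bounded the loss of coverage and showed how to avoid it by splitting the hold-out data.

Liang, Zhu and Barber (2024), henceforth LZB, removed the bias without splitting. Their methods, `ModSel-CP` and `ModSel-CP-LOO`, include a hypothesized test point in the selection step. Both enlarge the uncorrected interval. LZB bound the enlargement by the largest disagreement among all nearly optimal models, and evaluate this bound for sparse linear regression.

Their analysis leaves three questions. How large is the enlargement really? How do the widths of the two methods compare, a problem that LZB pose explicitly? And does selecting by width, which matches the final objective, give the narrowest sets?

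**Main contributions.** We answer these questions in the linear example of LZB, for the residual score and noise comparable to a Gaussian. Let $D=2s\log(ed/s)$, and let $\gamma$ be the distance from the truth to the best candidate. Suppose that $D/n$ and $\gamma$ are below a small constant.

- For both methods, the expected enlargement and the expected excess width are $O(\gamma^2+(D/n)^{2/3})$. Up to a smaller error, both have the width that the selected model would have if its true quantile were known (Theorem 3.1).
- For isotropic features, $(D/n)^{2/3}$ is the minimax excess width among all valid methods (Theorem 4.1).
- For isotropic features, an $s/2$-sparse truth and a fine grid of candidates, the rate is attained under every admissible noise distribution. No valid method then enlarges the uncorrected interval by a smaller order (Theorem 4.2). With Gaussian noise, selection by width loses a factor $(n/D)^{1/3}$ in excess width against selection by squared error (Proposition 4.3).

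The $O(\cdot)$ bounds also hold for $K$ arbitrary models within a bounded distance of the truth in supremum norm, with any feature distribution and $D=1+\log K$.

**Organization.** Section 2 sets up the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 discusses related work. Proofs are in the appendices.

## 2 Problem formulation

### 2.1 Background: conformal prediction with model selection

Let $Z_i=(X_i,Y_i)$, $i\le n+1$, be i.i.d. The first $n$ points form the calibration set. Let $\{f_\lambda:\lambda\in\Lambda\}$ be a finite family of pretrained models, with scores $S^\lambda(x,y)=|y-f_\lambda(x)|$. Fix $\alpha\in(0,1)$ and put $k=\lceil(1-\alpha)(n+1)\rceil$.

Let $\hat q(\lambda)$ be the $k$th smallest calibration score of model $\lambda$. Let $\hat\lambda$ minimize it, and write $\hat q=\hat q(\hat\lambda)$. We consider three sets.

- The uncorrected interval, called `YK-baseline` by LZB, is $\widehat C_0=f_{\hat\lambda}(X_{n+1})\pm\hat q$.
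- `ModSel-CP` adds $(X_{n+1},y)$ to the data and selects the model that minimizes the $k$th smallest of the $n+1$ scores. It includes $y$ if the score of $(X_{n+1},y)$ under this model is at most that minimum.
- `ModSel-CP-LOO` lets $\hat\lambda_{-i}(y)$ be the model selected when $Z_i$ is replaced by $(X_{n+1},y)$. It includes $y$ if $S^{\hat\lambda}(X_{n+1},y)$ is at most the $k$th smallest of the values $S^{\hat\lambda_{-i}(y)}(Z_i)$, $i\le n$.

The set of *competing models* is
$$\mathcal M=\{\lambda\in\Lambda: S^\lambda(Z_i)<\hat q\text{ for at least }k-1\text{ indices }i\le n\}.$$

Under our assumptions the values $S^\lambda(Z_i)$ are almost surely all distinct. We then have three facts from LZB.

**(F1)** Both methods contain $\widehat C_0$ (their Proposition 3.4).

**(F2)** `ModSel-CP` is contained in $\bigcup_{\lambda\in\mathcal M}[f_\lambda(X_{n+1})\pm\hat q]$, and equals it up to a null set (their Theorem 3.2).

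**(F3)** Both methods have coverage exactly $k/(n+1)$. Indeed, the proofs of their Theorems 3.1 and 3.3 express coverage as the event that the last of $n+1$ exchangeable scores has rank at most $k$.

### 2.2 Assumptions and notation

Write $Y=f_*(X)+e$. The methods are scale equivariant, so we normalize the noise scale to one. Let $\varphi$ be the standard normal density, $z$ its $(1-\alpha/2)$-quantile, and $\varphi_0=\varphi(z)$.

**Definition 2.1 (Admissible noise).** The noise is admissible if its conditional density $p(u\mid x)$ satisfies, for all $u$ and $x$,
$$|p(u\mid x)-\varphi(u)|\le\tfrac12\min\{\varphi(u),\,|\varphi(u)-\varphi_0|\},\qquad \int_{-z}^z p(u\mid x)\,du=1-\alpha .$$

Gaussian noise is admissible. In general the noise may be asymmetric and may depend on $x$, but $f_*(x)\pm z$ remains the highest-density region with coverage $1-\alpha$. Every valid method therefore has expected width at least $2z$; see (3) below. For a set $\widehat C=\widehat C(X_{n+1})$, we call $\mathbb E|\widehat C|-2z$ its *excess width* and $\mathbb E|\widehat C\setminus\widehat C_0|$ its *enlargement*.

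Put $h_\lambda=f_\lambda-f_*$, and let $\|\cdot\|$ be the $L^2(P_X)$ norm.

**Definition 2.2 (Class of complexity $D$).** Let $D\ge1$. The class has complexity $D$ if three conditions hold.

1. The functions $h_\lambda$ lie in a union $\mathcal H$ of at most $e^D$ linear spaces of square-integrable functions, each of dimension at most $D$.
2. For $\lambda\ne\lambda'$, we have $f_\lambda(X)\neq f_{\lambda'}(X)$ almost surely.
3. Either **(G)** $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and the functions in $\mathcal H$ are linear, or **(B)** $\sup_{\lambda,x}|h_\lambda(x)|\le B$.

The example of LZB has $f_*(x)=x^\top\lambda_{\rm true}$ and $f_\lambda(x)=x^\top\lambda$ with $\|\lambda\|_0\le s$. It satisfies (G) with $D=2s\log(ed/s)$. Any family of $K$ square-integrable $h_\lambda$ satisfies the first condition with $D=1+\log K$. Throughout,
$$\gamma=\min_{\lambda}\|h_\lambda\|,\qquad r=(D/n)^{1/3},\qquad \rho=\gamma+r .$$
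The positive constants $c,c_0,C$ depend only on $\alpha$, and also on $B$ in case (B).

### 2.3 Existing guarantees

For Gaussian noise, Theorem 4.2 and Proposition 4.3 of LZB show that both sets lie, with high probability, in $f_{\hat\lambda}(X_{n+1})\pm(\hat q+\kappa)$. Up to a condition number, and a $\log n$ term for the leave-one-out method, their bound on $\kappa$ has order
$$\sqrt D\,\big(\gamma+(D/n)^{1/4}\big).\tag{1}$$
For $\gamma=0$, their subsequent discussion states the smaller order $D/\sqrt n$. Either expression vanishes only if $n\gg D^2$.

For split procedures, Yang and Kuchibhotla (2025) and Le Bars and Humbert (2025) obtain rates of the form $\sqrt{D/n}$ when the quantile functions are Lipschitz. Their comparison is with the best candidate and does not need $\gamma$ to be small.

## 3 Upper bounds on the width

### 3.1 Theoretical guarantee

Let $Q(\lambda)$ be the population $(1-\alpha)$-quantile of $S^\lambda(X,Y)$. Define the selection bias
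$$b=\frac{k}{n+1}-\mathbb P\{Y_{n+1}\in\widehat C_0\}.$$

**Theorem 3.1.** Suppose the noise is admissible, the class has complexity $D$, and $\rho\le c_0$. Let $\widehat C$ be the `ModSel-CP` set or the `ModSel-CP-LOO` set. Then
$$\mathbb E|\widehat C\setminus\widehat C_0|\le C\rho^2,\qquad \mathbb E|\widehat C|\le 2z+C\rho^2 .$$
In case (G), moreover,
$$\Big|\mathbb E|\widehat C\setminus\widehat C_0|-\frac b{\varphi_0}\Big|\le C\rho^{9/4},\qquad \Big|\mathbb E|\widehat C|-2\,\mathbb E\,Q(\hat\lambda)\Big|\le C\rho^{9/4}.$$

Thus (1) is replaced, in expectation, by $\gamma^2+(D/n)^{2/3}$. There is no dependence on $\Sigma$ or $|\Lambda|$, and the width is asymptotically optimal whenever $D/n\to0$ and $\gamma\to0$.

The last inequality makes precise the idea that reusing the data is free. The quantity $2Q(\hat\lambda)$ is the width obtained by selecting on all $n$ points and then calibrating on infinitely many fresh points. The inequality also shows that the expected widths of the two methods differ by $O(\rho^{9/4})$.

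### 3.2 A closer look at the competing models

By (F1) and (F3), the added region $\widehat C\setminus\widehat C_0$ contains $Y_{n+1}$ with probability exactly $b$. The difficulty is that a region of small probability can be very long.

**Example 3.2.** Take $f_*=0$, Gaussian noise, and a feature region $E$ of probability $1/n$. Let
$$f_j(x)=j\epsilon+3zj\,\mathbf 1\{x\in E\},\qquad j=0,\dots,K-1 .$$
Then $\gamma=0$. With probability at least $1/4$, no calibration feature falls in $E$. On that event all $K$ models compete once $\epsilon$ is small enough. By (F2), the `ModSel-CP` set at $x\in E$ then has length at least $K\min(2\hat q,3z)$. Its expected width is therefore at least $cK/n$ for small $\epsilon$. Taking $K=n^2$ shows that the third condition of Definition 2.2 cannot simply be dropped.

Gaussian features present the same danger. Models within distance $\rho$ of the truth can disagree by $\sqrt D\rho$ at a typical test point, and this may diverge. We control the competing models through the following distribution-free property.

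**Proposition 3.3.** Consider any finite family of scores and $n+m$ points, with all score values distinct. Compute $\hat q$ and $\mathcal M$ from the first $n$ points, using any rank $2\le k\le n$. Let $\tilde\lambda$ minimize the $(k+m-1)$th smallest score on all $n+m$ points, and let $\tilde q$ be the minimum. Suppose that
$$\text{some }\lambda\in\mathcal M\text{ has }S^\lambda(Z_{n+j})<\hat q\text{ for all }j\le m.\tag{2}$$
Then $\tilde\lambda\in\mathcal M$, $\tilde q<\hat q$, and $S^{\tilde\lambda}(Z_{n+j})\le\tilde q$ for all $j\le m$. In particular, for exchangeable data, (2) has probability at most $\prod_{j=0}^{m-1}\frac{k+j}{n+1+j}$.

The bound is attained by a single fixed model. So choosing a competitor *after* seeing $m$ new points is no more likely to cover them all than ordinary split conformal prediction.

We use this as follows. If $\mathcal M$ had large Gaussian width, one competitor could cover $m$ new points that all lie outside the oracle interval. The symmetric choice $\tilde\lambda$ would then cover them too, and exchangeability makes this unlikely.

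## 4 Lower bounds

In this section $X\sim\mathcal N(0,I_d)$, $f_*(x)=x^\top\lambda_{\rm true}$, the candidates are $s$-sparse linear models, and $D=2s\log(ed/s)$.

### 4.1 A bound for every valid method

**Theorem 4.1.** Let $r\le c_0$. There is a finite set $\Lambda$ of $s$-sparse vectors with the following property. Let $\mathcal P$ consist of the distributions with $\lambda_{\rm true}\in\Lambda$ and admissible noise. Every method, possibly randomized, with coverage at least $1-\alpha$ throughout $\mathcal P$ satisfies
$$\sup_{P\in\mathcal P}\mathbb E_P|\widehat C|\ge 2z+c\,(D/n)^{2/3}.$$

The method need not be conformal or return an interval. Since $\gamma=0$ on $\mathcal P$, Theorem 3.1 shows that both methods of LZB are minimax optimal up to constants.

### 4.2 A bound at every noise distribution

One might hope that the methods improve under favorable noise. For a rich class they do not.

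**Theorem 4.2.** Let $r\le c_0$ and $\|\lambda_{\rm true}\|_0\le s/2$. Let $\Lambda$ be a finite set of $s$-sparse vectors that approximates, to accuracy $\sqrt{D/n}$, every $s$-sparse vector within distance $1$ of $\lambda_{\rm true}$. For every admissible noise distribution:

1. $\mathbb P\{Y_{n+1}\in\widehat C_0\}\le1-\alpha-c\,(D/n)^{2/3}$.
2. Every set with coverage at least $1-\alpha$ has $\mathbb E|\widehat C\setminus\widehat C_0|\ge c\,(D/n)^{2/3}$.
3. Both `ModSel-CP` and `ModSel-CP-LOO` have $\mathbb E|\widehat C|\ge2z+c\,(D/n)^{2/3}$.

A sufficiently fine grid over a large enough bounded region meets the condition on $\Lambda$. In this setting the errors $\rho^{9/4}$ in Theorem 3.1 are of lower order. Hence the ratio of the two methods' excess widths tends to one as $D/n\to0$.

### 4.3 Comparison with selection by squared error

The next statement is a routine consequence of least squares theory, included for comparison.

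**Proposition 4.3.** Suppose the class has complexity $D$ in case (G), the noise is standard normal and independent of $X$, and $\rho\le c_0$. Select the model with the smallest squared error on the first $\lfloor n/2\rfloor$ points, and run split conformal prediction on the rest. The excess width is at most $C(\gamma^2+D/n)$.

In the setting of Theorem 4.2 with Gaussian noise, this split procedure has excess width $O(D/n)$, against order $(D/n)^{2/3}$ for the methods of LZB. By Theorem 3.1, the leading-order loss comes from the selection criterion, and not from the correction for selection bias.

## 5 Discussion and related work

### 5.1 Related literature

**Selection among conformal predictors.** The methods and the competing set are due to LZB. Liang, Zhou and Sesia (2023) earlier included a hypothesized test point in selection by prediction error. Hegazy et al. (2025) and Wang and Wang (2026) study selection that depends on the test feature. Le Bars and Humbert (2025) analyze the same width criterion as here, with a separate calibration set.

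**Cube-root estimation.** The model $\hat\lambda$ is a least quantile of squares estimator, a variant of least median of squares (Rousseeuw, 1984). The $n^{-1/3}$ rate of the latter in fixed dimension is classical (Kim and Pollard, 1990), and it is the source of our exponent. Mukherjee, Banerjee and Ritov (2021) obtain growing-dimension rates for the related maximum score estimator, up to logarithmic factors. These results concern a point estimator. They do not control a union over competing models or a leave-one-out threshold.

**Excess mass.** Identity (3) below belongs to the excess-mass approach of Hartigan (1987) and Polonik (1995). Ohn (2026) uses the same decomposition in a nonparametric minimax theory for conformal highest-density sets. Perturbing a density near the boundary of its level set is the usual route to lower bounds in that literature.

**Adding fresh points.** Symmetry arguments of this kind appear in the sampling lemma of Gärtner and Welzl (2001) and in scenario optimization (Campi and Garatti, 2008). Proposition 3.3 adapts the device to the competing set.

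### 5.2 Conclusions and future directions

In the sparse linear example, the bound of LZB can be improved to $(D/n)^{2/3}$ and, in general, no further. Our analysis is restricted to the residual score, to noise comparable to a Gaussian, and to classes containing a nearly correct model. We do not treat heavy tails or substantial misspecification, where the two methods may differ at leading order. It would also be useful to have one procedure that is minimax over admissible noise and attains $D/n$ under Gaussian noise.

## Appendix A. Proofs for Section 3

We take $c_0$ as small as needed. Since $1/n\le D/n\le\rho^3$, this also makes $n$ large.

### A.1 Proof of Proposition 3.3

The model in (2) has at least $k-1+m$ scores below $\hat q$, so $\tilde q<\hat q$. By the definition of $\hat q$, no model has $k$ calibration scores below $\hat q$. Hence the $k-1+m$ points with $S^{\tilde\lambda}\le\tilde q$ are exactly $k-1$ calibration points and all $m$ new points. This proves the three deterministic claims.

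Under exchangeability, the indices of these points form a uniformly random subset of $\{1,\dots,n+m\}$ of size $k+m-1$. It contains the last $m$ indices with probability $\binom{k+m-1}{m}/\binom{n+m}{m}$, which is the stated product. ∎

### A.2 Preliminaries: excess mass

We use coordinates $(x,u)$ with $u=y-f_*(x)$. Admissibility gives $\varphi/2\le p\le3\varphi/2$. It also shows that $p-\varphi_0$ has the sign of $z-|u|$, with
$$c\min\{\,||u|-z|,\,1\}\le|p(u\mid x)-\varphi_0|\le C\,||u|-z| .$$

For a band $A$ with sections $A(x)$, define
$$H(A)=\mathbb E\int_{A(X)\triangle[-z,z]}|p(u\mid X)-\varphi_0|\,du .$$
Integrating $\varphi_0-p$ over $A$ and over $A_*=\{|u|\le z\}$, and subtracting, gives
$$\varphi_0\big(\mathbb E|A(X)|-2z\big)=P(A)-(1-\alpha)+H(A).\tag{3}$$
A set of measure at least $\ell$ has measure at least $\ell/2$ at distance $\ell/8$ or more from $\pm z$. Therefore
$$H(A)\ge c\,\mathbb E\min\{|A(X)\triangle[-z,z]|,1\}^2.\tag{4}$$

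For $\theta=(h,q)$ with $h\in\mathcal H$ and $q\ge0$, put
$$A_\theta=\{|u-h(x)|\le q\},\qquad H(\theta)=H(A_\theta),\qquad |\theta|=\|h\|+|q-z| .$$
Write $v(x)=|h(x)|+|q-z|$. The set $A_\theta(x)\triangle[-z,z]$ lies in $\{||u|-z|\le v(x)\}$ and has measure at least $\min\{v(x),2z\}$. In both cases (G) and (B), we have $\mathbb E\min\{|h_\lambda(X)|,1\}^2\ge c\min\{\|h_\lambda\|,1\}^2$. It follows that
$$H(\theta)\le C|\theta|^2,\qquad\text{and}\qquad H(\theta)\ge c\min\{|\theta|,1\}^2\ \text{ if }h=h_\lambda .\tag{5}$$
Since $p$ is bounded,
$$P(A_\theta\triangle A_{\theta'})\le C(\|h-h'\|+|q-q'|).\tag{6}$$

Let $P_n$ be the empirical measure of the calibration set. Put $\xi=(P_n-P)(A_*)$ and $G(\theta)=(P_n-P)(A_\theta)-\xi$. By (3),
$$P_n(A_\theta)=1-\alpha+\xi+2\varphi_0(q-z)-H(\theta)+G(\theta).\tag{7}$$

### A.3 Concentration and localization

**Lemma A.1.** Let $D\le t\le n$ and $0<a\le1$, and put $\eta_t=(t/n)\log(en/t)$. With probability at least $1-Ce^{-t}$:

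(i) $|(P_n-P)(F)|\le C(\sqrt{P(F)\eta_t}+\eta_t)$ for all sets $F$ of the form $A_\theta$ or $A_\theta\setminus A_{\theta'}$;

(ii) $\sup_{|\theta|\le a}|G(\theta)|\le C\sqrt{at/n}+C(t/n)^{3/4}$.

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $S$ traces on any $2n$ points, and put $\eta=\log(4S/\delta)/n$. Then each of the bounds $P-P_n\le2\sqrt{P\eta}$ and $P_n-P\le2\sqrt{P_n\eta}$ holds uniformly over the class with probability at least $1-\delta$.

Within one of the spaces forming $\mathcal H$, the set $A_\theta$ is an intersection of two sets $\{g\ge0\}$, with $g$ in a linear space of dimension at most $D+2$. Sauer's lemma gives $\log S\le CD\log(en/D)\le Cn\eta_t$. This proves (i).

For (ii), let $L\ge0$ be the least integer with $2^{-L}a\le(t/n)^{2/3}$. Then $L\le C\log(en/t)$. For $1\le l\le L$, the set $\{|\theta|\le a\}$ has a $2^{-l}a$-net of size at most $e^{CDl}$, in the distance appearing in (6). Let $\pi_l\theta$ be a nearest net point, and let $\pi_0\theta=(0,z)$.

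By (6), Bernstein's inequality and a union bound, with probability at least $1-2e^{-tl}$,
$$\sup_{|\theta|\le a}|G(\pi_l\theta)-G(\pi_{l-1}\theta)|\le C\sqrt{2^{-l}a\,lt/n}+Clt/n .$$
These bounds sum to at most $C\sqrt{at/n}+CL^2t/n$. By (i) and (6),
$$|G(\theta)-G(\pi_L\theta)|\le C\sqrt{(t/n)^{2/3}\eta_t}+C\eta_t .$$
This quantity and $L^2t/n$ are both at most $C(t/n)^{3/4}$. ∎

The next two lemmas hold for any rank $k$ with $|k-(1-\alpha)n|\le3$. This allows us to apply them to $n-1$ points later. Put $\hat\theta=(h_{\hat\lambda},\hat q)$ and
$$R=\max\Big\{\max_{\lambda\in\mathcal M}|(h_\lambda,\hat q)|,\ |G(\hat\theta)|^{1/2}\Big\}.$$

**Lemma A.2.** We have $\mathbb P\{R>a\}\le Ce^{-cna^3}$ for $C\rho\le a\le1$, and $\mathbb ER^{16}\le C\rho^{16}$.

*Proof.* **Step 1: a basic inequality.** Let $\lambda^\circ$ attain $\gamma$, and put $\theta^\circ=(h^\circ,q^\circ)=(h_{\lambda^\circ},\hat q(\lambda^\circ))$. By (3) and (5),
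$$|P(A_{(h^\circ,q)})-(1-\alpha)-2\varphi_0(q-z)|\le C(\gamma+|q-z|)^2 .$$
Hoeffding's inequality at $q=z\pm v$ then gives
$$\mathbb P\{|q^\circ-z|>v\}\le2e^{-cnv^2}\qquad\text{for }C(\gamma^2+1/n)\le v\le c.\tag{8}$$

Take $\lambda\in\mathcal M$ and $\theta=(h_\lambda,\hat q)$. Then $P_n(A_\theta)\ge P_n(A_{\theta^\circ})-1/n$ and $\hat q\le q^\circ$. By (7) and (5),
$$c\min\{|\theta|,1\}^2\le C|\theta^\circ|^2+|G(\theta)|+|G(\theta^\circ)|+1/n.\tag{9}$$

**Step 2: the tail bound.** Fix a small constant $\epsilon$, and let $a\le1$ exceed a sufficiently large multiple of $\rho$. Apply Lemma A.1(ii) at each radius $a_j=2^ja\le1$, $j\ge0$, with $t=\epsilon^2na_j^3$. Apply Lemma A.1(i) with $t=\epsilon^3n$, and (8) with $v=\epsilon a/2$.

Outside an event of probability $Ce^{-cna^3}$, we obtain $|\theta^\circ|\le\epsilon a$ and
$$|G(\theta)|\le C\epsilon\min\{\max(|\theta|,a),1\}^2\qquad\text{for all }\theta,$$
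where this $C$ does not depend on $\epsilon$. Also $1/n\le\epsilon a^2$. For small $\epsilon$, (9) now forces $|\theta|\le a$ for every competitor. Then $|G(\hat\theta)|\le a^2$ as well, so $R\le a$.

**Step 3: moments.** It suffices to show $\mathbb ER^{32}\le Cn^{32}$. Indeed, Cauchy–Schwarz then gives $\mathbb E[R^{16};R>1]\le Cn^{16}e^{-cn}\le C\rho^{16}$, and Step 2 handles $R\le1$.

In case (B), $R\le C+\max_i|e_i|$, which is enough. In case (G), put
$$L=\max_{i\le n}\Big(|e_i|+\sup_{h\in\mathcal H,\,\|h\|\le1}|h(X_i)|\Big).$$
Then $\hat q\le q^\circ\le L$. For $a\ge Cn$, Gaussian tails and a union bound give $\mathbb P\{L>\sqrt a\}\le Ce^{-ca}$.

Suppose $L\le\sqrt a$ and some competitor has $\|h_\lambda\|\ge a$. Then $|h_\lambda(X_i)|\le2\sqrt a$ at $k-1$ points. Take a $(1/a)$-net of the unit sphere of each space. A net point $g$ nearest to $h_\lambda/\|h_\lambda\|$ in the same space satisfies $|g(X_i)|\le3/\sqrt a$ at those points. The probability that such a net point exists is at most
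$$e^D(3a)^D\,2^n(3/\sqrt a)^{k-1}\le a^{-cn}.$$
Integrating these tails gives $\mathbb ER^{32}\le Cn^{32}$. ∎

### A.4 The range of the competing predictions

Let $X$ be independent of the calibration set, and define
$$U=|\hat q-z|+\max_{\lambda\in\mathcal M}|h_\lambda(X)| .$$
The next lemma removes the factor $\sqrt D$ that appears in (1).

**Lemma A.3.** In case (G), $\mathbb EU^8\le C\rho^4$.

*Proof.* Put $\tau=\rho^{1/2}$ and $a=\rho^{7/8}$. We may assume $C\rho\le a\le\tau/5$ and $4\tau<z$.

**Step 1: reduction to Gaussian width.** For nonempty $\mathcal T\subseteq\mathcal M$, let $w(\mathcal T)=\mathbb E_X\max_{\lambda\in\mathcal T}h_\lambda(X)$, and put $w=w(\mathcal M)$. Gaussian concentration and symmetry give $\mathbb E_XU^8\le C(w+R)^8$. It therefore suffices to show $\mathbb Ew^8\le C\tau^8$.

We always have $w\le C\sqrt D\,R$. Since $na^3\ge D$, Lemma A.2 and Cauchy–Schwarz give
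$$\mathbb E[w^8;R>a]\le CD^4\rho^8e^{-cD}\le C\rho^8 .$$
For integers $m\ge1$, let $\mathcal E_m=\{R\le a,\ w\ge4\tau\sqrt m\}$. This event is empty for $m>n$. The lemma will follow from $\mathbb P(\mathcal E_m)\le2^{-m}$ for $m\le n$.

**Step 2: one competitor covers $m$ outlying points.** Fix calibration data in $\mathcal E_m$. A singleton has width zero. Adding a model to a nonempty subset of $\mathcal M$ raises its width by at most $\max_{\lambda,\lambda'\in\mathcal M}\mathbb E(h_\lambda(X)-h_{\lambda'}(X))_+\le a$. Hence some $\mathcal T\subseteq\mathcal M$ satisfies
$$|w(\mathcal T)-4\tau\sqrt m|\le a .$$

Draw $m$ new points. Let $\bar X$ be the mean of their features, so that $g=\sqrt m\,\bar X\sim\mathcal N(0,\Sigma)$. Let $h$ maximize $h_\lambda(g)$ over $\lambda\in\mathcal T$. The maximum has variance at most $a^2$, by the Gaussian Poincaré inequality. So $|h(\bar X)-4\tau|\le3a$ with probability at least $3/4$.

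The vectors $X_{n+j}-\bar X$ are jointly independent of $g$. Given $g$, the values $h(X_{n+j}-\bar X)$ have the joint law of $\|h\|(\zeta_j-\bar\zeta)$, where the $\zeta_j$ are independent standard normals. If all $|\zeta_j|\le1$, these values are at most $2a$ in absolute value. This has probability at least $2^{-m}$.

Finally, given the features, all the new noise variables fall in $[z+\tau,z+2\tau]$ with probability at least $(c\tau)^m$. Altogether, with conditional probability at least $(c\tau)^m$,
$$h(X_{n+j})\in[3\tau,5\tau]\quad\text{and}\quad e_{n+j}\in[z+\tau,z+2\tau]\qquad\text{for all }j\le m .$$

On this event $0<e_{n+j}-h(X_{n+j})\le z-\tau<\hat q$, so (2) holds. Proposition 3.3 gives $\|h_{\tilde\lambda}\|\le a$ and $h_{\tilde\lambda}(X_{n+j})\ge e_{n+j}-\hat q\ge\tau/2$ for every $j$. Therefore
$$(c\tau)^m\,\mathbb P(\mathcal E_m)\le\mathbb P\big\{\|h_{\tilde\lambda}\|\le a,\ h_{\tilde\lambda}(X_{n+j})\ge\tau/2\text{ for all }j\le m\big\}.\tag{10}$$

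**Step 3: exchangeability.** The model $\tilde\lambda$ is a symmetric function of the $n+m$ points. Let $\nu$ be the fraction of these points with $h_{\tilde\lambda}(X_i)\ge\tau/2$. Conditioning on the unordered sample bounds the right side of (10) by $\mathbb E[\nu^m;\|h_{\tilde\lambda}\|\le a]$.

Put
$$W^2=\sup_{h\in\mathcal H,\,\|h\|\le1}\ \sum_{i\le n+m}h(X_i)^2 .$$
If $\|h_{\tilde\lambda}\|\le a$, then $\nu\le4a^2W^2/(n\tau^2)$. The variable $W$ is the largest operator norm among at most $e^D$ standard Gaussian matrices, each with at most $2n$ rows and $D$ columns. Thus $\mathbb P\{W>C\sqrt n+t\}\le e^{-t^2/2}$, and $\mathbb EW^{2m}\le(Cn)^m$ for $m\le n$.

Substituting in (10),
$$\mathbb P(\mathcal E_m)\le(Ca^2/\tau^3)^m=(C\rho^{1/4})^m\le2^{-m}.\qquad∎$$

From now on, $k=\lceil(1-\alpha)(n+1)\rceil$ and $U$ is evaluated at $X=X_{n+1}$.

**Lemma A.4.** In case (G), for either method there is a random variable $V\ge U$ such that $\widehat C\subseteq f_*(X_{n+1})\pm(z+V)$ and
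$$\mathbb E[V^2;V>\rho^{1/4}]\le C\rho^{9/4}.$$

*Proof.* For `ModSel-CP`, take $V=U$ and use (F2) and Lemma A.3.

For `ModSel-CP-LOO`, let $\mathcal M_i$ and $\hat q_i$ be the competing set and threshold computed without $Z_i$, from $n-1$ points and with the same rank $k$. Adding $(X_{n+1},y)$ cannot increase the optimal threshold. So $\hat\lambda_{-i}(y)$ has at least $k-1$ of these $n-1$ scores at or below $\hat q_i$. Since these scores have no ties, $\hat\lambda_{-i}(y)\in\mathcal M_i$ for every $y$.

Put $U_i=\max_{\lambda\in\mathcal M_i}|h_\lambda(X_i)|$. As $X_i$ is independent of $\mathcal M_i$, Lemma A.3 gives $\mathbb EU_i^8\le C\rho^4$. For every $y$, the leave-one-out threshold is at most $T$, the $k$th smallest of the values $|e_i|+U_i$. We may therefore take $V=U+(T-z)_+$.

Let $v\ge\rho^{1/4}/4$ and $\bar v=\min(v,1)$. For some constant $c_1>0$,
$$\mathbb P\{|e|>z+v\}\le\min\{\alpha-c_1\bar v,\ Ce^{-v^2/2}\}.$$
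If $T>z+2v$, then at least $n-k+1\ge\alpha n-1$ indices have $|e_i|>z+v$ or $U_i>v$. So either the fraction of the first kind exceeds its mean by $c_1\bar v/3$, or the fraction of the second kind exceeds $c_1\bar v/3$. Chebyshev's and Markov's inequalities give
$$\mathbb P\{T>z+2v\}\le\frac{Ce^{-v^2/2}}{n\bar v^2}+\frac{C\rho^4}{v^8\,\bar v}.\tag{11}$$
Integrating this tail and that of $U$,
$$\mathbb E[V^2;V>\rho^{1/4}]\le\frac{C\log(1/\rho)}n+C\rho^{4-7/4}\le C\rho^{9/4}.\qquad∎$$

### A.5 Proof of Theorem 3.1

**Step 1: the uncorrected interval.** Since $P_n(A_{\hat\theta})=k/n$ and $\mathbb E\xi=0$,
$$\mathbb P\{Y_{n+1}\in\widehat C_0\}=k/n-\mathbb EG(\hat\theta).\tag{12}$$
Hence $0\le b\le\mathbb ER^2\le C\rho^2$, where nonnegativity follows from (F1) and (F3). By (3),
$$\varphi_0\big(\mathbb E|\widehat C_0|-2z\big)=\mathbb EH(\hat\theta)-b+O(1/n),\tag{13}$$
and $\mathbb EH(\hat\theta)\le C\rho^2$. Evaluating (7) at $\hat\theta$ also gives
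$$|\hat q-z|\le C(|\xi|+R^2+1/n).\tag{14}$$

Put $\ell=|\widehat C\setminus\widehat C_0|$. By (F1) and (F3), the expected integral of $p(\cdot\mid X_{n+1})$ over this region is $b$. In view of (13), the first two claims follow once $\mathbb E\ell\le C\rho^2$.

**Step 2: case (B).** Let $|e|_{(k)}$ be the $k$th smallest of the $|e_i|$, $i\le n$. Both methods lie in $\{|u|\le2B+|e|_{(k)}\}$, and $p\ge c$ on $\{|u|\le2B+z+1\}$. Therefore
$$\mathbb E\ell\le Cb+2\,\mathbb E(|e|_{(k)}-z-1)_+\le Cb+C/n .$$
The last step uses the Chebyshev bound that gave the first term of (11).

**Step 3: case (G).** The interval $\widehat C_0$ contains $\{|u|\le z-U\}$. By Lemma A.4, the added region lies in $\{||u|-z|\le V\}$. So $\ell\le4V$, and $|p-\varphi_0|\le CV$ on that region. It follows that
$$|\varphi_0\mathbb E\ell-b|\le C\,\mathbb E[\ell V]\le C\rho^{1/4}\,\mathbb E\ell+C\rho^{9/4}.$$
As $\mathbb E\ell$ is finite, this gives first $\mathbb E\ell\le C\rho^2$ and then $|\varphi_0\mathbb E\ell-b|\le C\rho^{9/4}$. Adding (13),
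$$\varphi_0\big(\mathbb E|\widehat C|-2z\big)=\mathbb EH(\hat\theta)+O(\rho^{9/4}).\tag{15}$$

**Step 4: the population quantile.** Write $h=h_{\hat\lambda}$ and $Q=Q(\hat\lambda)$. By (3), $2\varphi_0(Q-z)=H(h,Q)\ge0$.

Also $Q-z\le C\|h\|^2$. For small $\|h\|$, this holds because (3) and (5) show that the band with $q=z+C\|h\|^2$ has probability at least $1-\alpha$. Otherwise it follows from Markov's inequality, $Q\le\mathbb E|e-h(X)|/\alpha$.

Integrating $|p-\varphi_0|$ between the bands $A_{(h,Q)}$ and $A_{\hat\theta}$, and using (14),
$$|H(h,Q)-H(\hat\theta)|\le C|Q-\hat q|\,(R+R^2)\le C(|\xi|+R^2+1/n)(R+R^2).$$
Since $\mathbb E\xi^2\le1/n\le\rho^3$, the right side has expectation at most $C\rho^{5/2}$. Combining this with (15) proves the last claim. ∎

## Appendix B. Proofs for Section 4

We use the following consequence of the Varshamov–Gilbert lemma and its sparse version (Rigollet and Hütter, 2023, Chapter 4).

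**Packing.** For $1\le s'\le d$, there are $K\ge2$ unit vectors $v_1,\dots,v_K\in\mathbb R^d$, each $s'$-sparse, with pairwise distances at least $1/2$ and $\log K\asymp s'\log(ed/s')$.

### B.1 Proof of Theorem 4.1

The key point is that a shift of size $t$ in the oracle interval can be hidden at a cost of $|t|^3$ in divergence.

**Lemma B.1.** There is a measurable family of admissible densities $p_t$, $t\in\mathbb R$, with $\mathrm{KL}(p_t\,\|\,\varphi(\cdot+t))\le C|t|^3$.

*Proof.* Let $t_0$ be a small constant. For $t=0$ or $|t|>t_0$, take $p_t=\varphi$. The divergence is then $t^2/2\le C|t|^3$.

For $0<|t|\le t_0$, define
$$g(u)=\big(\varphi(u+t)-\varphi(u)\big)\,\mathbf 1\big\{||u|-z|\ge L|t|,\ |u|\le|t|^{-1/2}\big\}.$$
Choose $L$ large and then $t_0$ small. Where $g\neq0$, we then have $|g|\le|t|\le|\varphi-\varphi_0|/4$ and $|g|/\varphi=|e^{-ut-t^2/2}-1|\le1/4$.

By symmetry, the integral of $\varphi(u+t)-\varphi(u)$ over $[-z,z]$ is $O(t^2)$, and so is its integral over the complement. The indicator changes each integral by $O(t^2)$. Thus $m_1=\int_{|u|\le z}g$ and $m_2=\int_{|u|>z}g$ are $O(t^2)$. Put
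$$p_t=\varphi+g-\frac{m_1}{z}\mathbf 1_{[-z/2,\,z/2]}-m_2\mathbf 1_{[z+1,\,z+2]} .$$
This function has total mass one and mass $1-\alpha$ on $[-z,z]$. On the two correction intervals, $\min\{\varphi,|\varphi-\varphi_0|\}$ is bounded below. So $p_t$ is admissible for small $t_0$.

The divergence is at most $\int(p_t(u)-\varphi(u+t))^2/\varphi(u+t)\,du$. The windows around $\pm z$ contribute $O(|t|^3)$, and the corrections contribute $O(t^4)$. For $|u|>|t|^{-1/2}$ the integrand is at most $e^{t^2}\varphi(u-t)+\varphi(u+t)$, which contributes $O(e^{-c/|t|})$. ∎

Take the packing with $s'=s$, and put $a=\epsilon r$. Let $\lambda_0=0$, $\lambda_j=av_j$ and $\Lambda=\{\lambda_0,\dots,\lambda_K\}$. Let $P_j$ have $\lambda_{\rm true}=\lambda_j$ and noise density $p(\cdot\mid x)=p_{x^\top\lambda_j}$.

Under $P_0$ the response is standard normal and independent of $X$. By Lemma B.1, for a small constant $\epsilon$,
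$$\mathrm{KL}(P_j^n\,\|\,P_0^n)\le Cn\,\mathbb E|X^\top\lambda_j|^3\le C\epsilon^3D\le\tfrac1{16}\log K .$$

For bands in the original coordinates $(x,y)$, define the pseudometric
$$\mathsf d(A,A')=\big(\mathbb E\min\{|A(X)\triangle A'(X)|,1\}^2\big)^{1/2}.$$
The oracle bands $I_j(x)=x^\top\lambda_j\pm z$ satisfy $|I_j(x)\triangle I_l(x)|=\min\{2|x^\top(\lambda_j-\lambda_l)|,4z\}$. They are therefore pairwise at distance at least $ca$.

We apply Theorem 2.5 of Tsybakov (2009). For $K\ge2$, it states that if $K+1$ parameters are pairwise $2\delta$ apart and the above divergence bound holds, then every estimator errs by at least $\delta$, with probability bounded below by a universal constant, under one of the hypotheses.

The band $x\mapsto\widehat C(x)$ is such an estimator, and independent randomization does not change the divergences. Hence $\mathbb E_{P_j}\mathsf d(\widehat C,I_j)^2\ge ca^2$ for some $j$. By validity, (3) and (4), the excess width under $P_j$ is at least $cr^2$. ∎

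### B.2 Proof of Theorem 4.2

We need a one-sided form of Sudakov's minoration for indicators, and include a proof.

**Lemma B.2.** Let $A_1,\dots,A_K$ be events, with $K\ge2$ and $\operatorname{Var}(\mathbf 1_{A_j}-\mathbf 1_{A_l})\ge v$ for $j\ne l$. If $nv\ge\log K$, then
$$\mathbb E\max_j(P_n-P)(A_j)\ge c\sqrt{v\log K/n}.$$

*Proof.* Let $g_j=\mathbf 1_{A_j}-P(A_j)$, and let $S_j(i)$ be the sum of $g_j$ over the first $i$ points. Define
$$\beta=\sqrt{\frac{\log K}{nv}}\le1,\qquad \Psi_i=\log\Big(\frac1K\sum_je^{\beta S_j(i)}\Big),\qquad \pi_j(i)=\frac{e^{\beta S_j(i)}}{\sum_le^{\beta S_l(i)}} .$$
With $\pi_*(i)=\max_j\pi_j(i)$, we have
$$\beta\max_jS_j(i)=\Psi_i+\log(K\pi_*(i)).$$
The last term is nonnegative, and $\mathbb E\Psi_i\ge0$ by Jensen's inequality. Since the maximum is a submartingale, $\mathbb E\max_jS_j(i)\le\mu:=\mathbb E\max_jS_j(n)$.

If $\mathbb P\{\pi_*(i)\ge3/4\}\ge1/2$ for some $i\le n$, then $\beta\mu\ge\frac12\log(3K/4)\ge c\log K$.

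Otherwise $\mathbb E(1-\pi_*(i))\ge1/8$ for all $i$. Write $\pi=\pi(i)$, and evaluate $g_j$ at point $i+1$. Since $|\beta g_j|\le1$, exponential tilting changes each weight by at most a constant factor. Taylor's theorem then gives
$$\Psi_{i+1}-\Psi_i=\log\sum_j\pi_je^{\beta g_j}\ge\beta\sum_j\pi_jg_j+c\beta^2\sum_{j,l}\pi_j\pi_l(g_j-g_l)^2 .$$
The conditional mean of the right side is at least $c\beta^2v(1-\pi_*(i))$. Summing over $i$ gives $\beta\mu\ge\mathbb E\Psi_n\ge cn\beta^2v=c\log K$.

In both cases $\mu\ge c\sqrt{nv\log K}$. ∎

We now prove the theorem. Note that $\gamma\le r^{3/2}$, so $\rho\le2r$.

**Step 1: many separated candidates.** Take the packing with $s'=\lceil s/2\rceil$, so that $\log K\asymp D$. Put $a=\epsilon r$, where $\epsilon$ is a small constant chosen before $c_0$. Each vector $\lambda_{\rm true}+av_j$ is $s$-sparse, so some $\lambda_j\in\Lambda$ lies within $r^{3/2}\le a/8$ of it. The functions $h_j=h_{\lambda_j}$ satisfy $\|h_j\|\le2a$ and $\|h_j-h_l\|\ge a/4$ for $j\ne l$.

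Put $A_j=A_{(h_j,z)}$. With probability bounded below, $|h_j(X)|$ and $|h_l(X)|$ are at most $z/2$ while $|h_j(X)-h_l(X)|\ge a/4$. Also $p\ge c$ on $[-2z,2z]$. Together with (6), this gives $ca\le P(A_j\triangle A_l)\le1/2$, and hence $\operatorname{Var}(\mathbf 1_{A_j}-\mathbf 1_{A_l})\ge ca$.

Since $cna\ge\log K$ for small $r$, Lemma B.2 and $\mathbb E\xi=0$ yield
$$\mathbb E\max_jG(h_j,z)\ge c\sqrt\epsilon\,r^2.\tag{16}$$

**Step 2: the selection bias.** The minimality of $\hat q$ gives $P_n(A_{(h_j,\hat q)})\le k/n=P_n(A_{\hat\theta})$. By (7), (5) and $H(\hat\theta)\ge0$,
$$G(\hat\theta)\ge\max_jG(h_j,\hat q)-Ca^2-C(\hat q-z)^2 .$$
By (14), $\mathbb E(\hat q-z)^2\le Cr^3$.

Apply Lemma A.1(i) with $t=D+3\log(1/r)$, for which $\eta_t\le Cr^3\log^2(1/r)$. Outside an event of probability $Cr^3$,
$$\max_j|G(h_j,\hat q)-G(h_j,z)|\le C\sqrt{|\hat q-z|\,\eta_t}+C\eta_t .$$
The left side is bounded, so its expectation is at most $Cr^{9/4}\log(1/r)$. Combining these estimates with (16),
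$$\mathbb EG(\hat\theta)\ge(c\sqrt\epsilon-C\epsilon^2)r^2-Cr^{9/4}\log(1/r)\ge c_2r^2\tag{17}$$
for a constant $c_2>0$.

Claim 1 follows from (12), because $k/n\le1-\alpha+2r^3$. For claim 2, any valid set must have $\mathbb P\{Y_{n+1}\in\widehat C\setminus\widehat C_0\}\ge cr^2$. Since $p\le1$, the expected length of this region is at least as large.

**Step 3: the width.** Integrating the tail bound of Lemma A.1(ii) gives
$$\mathbb E\sup_{|\theta|\le\epsilon'r}|G(\theta)|\le C\sqrt{\epsilon'}\,r^2+Cr^{9/4}\le c_2r^2/2$$
for a small constant $\epsilon'$. By (17), Cauchy–Schwarz and Lemma A.2,
$$c_2r^2/2\le\mathbb E\big[G(\hat\theta);|\hat\theta|>\epsilon'r\big]\le Cr^2\,\mathbb P\{|\hat\theta|>\epsilon'r\}^{1/2}.$$
So $|\hat\theta|>\epsilon'r$ with probability bounded below, and (5) gives $\mathbb EH(\hat\theta)\ge cr^2$. Claim 3 follows from (15). ∎

### B.3 Proof of Proposition 4.3

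Let $n_1=\lfloor n/2\rfloor$, and let $\check h$ correspond to the selected model. Write $|h|_2$ for the Euclidean norm of $(h(X_i))_{i\le n_1}$. Enlarge each space forming $\mathcal H$ by $h^\circ$. For each enlarged space $E$, let $\Pi_E$ project $\mathbb R^{n_1}$ onto its evaluation vectors, and put $\sigma_E=\min\{|h|_2:h\in E,\ \|h\|=1\}$.

Let $\mathbf e=(e_i)_{i\le n_1}$. Comparing the squared errors of $\check h$ and $h^\circ$ within a space containing both gives
$$\|\check h\|\,\min_E\sigma_E\le|\check h|_2\le|h^\circ|_2+2\max_E|\Pi_E\mathbf e|_2 .$$
By Gaussian tails and a union bound, the right side has fourth moment at most $C(n\gamma^2+D)^2$.

Consider an $n_1\times D'$ standard Gaussian matrix with $n_1-D'\ge4$. Its smallest singular value is below $\epsilon(n_1-D'+1)/(e\sqrt{n_1})$ with probability at most $\epsilon^{n_1-D'+1}$, for $0<\epsilon\le1$ (Halko et al., 2011, Proposition 10.4). Hence
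$$\mathbb P\{\min_E\sigma_E\le c\epsilon\sqrt n\}\le e^D\epsilon^{n/3},$$
and so $\mathbb E(\min_E\sigma_E)^{-4}\le C/n^2$. By Cauchy–Schwarz, $\mathbb E\|\check h\|^2\le C(\gamma^2+D/n)$.

Given the first half of the data, the remaining scores are absolute standard normals multiplied by $(1+\|\check h\|^2)^{1/2}$. The conformal quantile of these absolute standard normals has mean $z+O(1/n)$. This follows from (13), (5) and (14), applied to the single model $f_*$. The expected width is therefore at most
$$\big(1+\tfrac12\mathbb E\|\check h\|^2\big)(2z+C/n)\le2z+C(\gamma^2+D/n).\qquad∎$$
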